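\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\D}{\mathcal{D}_k}
\newcommand{\ps}{p^\star}
\newcommand{\zero}{\mathbf{0}}

\title{Learning Sparse Distributions by Iterative Hard Thresholding:\\
One Step Reaches the Error Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative hard thresholding (IHT) can be run over sparse discrete distributions if its projections are computed approximately.
The main theorem of Zhang, Khanna, Kyrillidis and Koyejo (2019) states that the objective then converges linearly, up to an explicit error floor.
We give a short, self-contained proof of a stronger statement: under the same hypotheses, the first iterate is already below the floor, and all later iterates stay below it.
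The proof compares a step with two feasible points and averages the results.
It avoids a localization step that the original argument leaves unproved, and that fails for general constraint sets.
\end{abstract}

\section{Introduction}

Sparse probabilistic models are attractive because they are cheap to store and easy to interpret.
Fitting one means minimizing a loss over a non-convex set of distributions~\cite{koyejo}.
Zhang, Khanna, Kyrillidis and Koyejo~\cite{zhang} approach this problem with iterative hard thresholding (IHT~\cite{bd}).
Because exact projection is hard here, their main convergence theorem~\cite[Theorem~4]{zhang} allows a multiplicative error in each projection.
It states that, from a start near the optimum, $O(\log(1/\epsilon))$ iterations bring the objective within $c+\epsilon$ of its optimal value, for an explicit constant $c$.

Projected gradient descent on non-convex sets has been analyzed in several regimes.
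These include condition numbers below two~\cite{blumensath,jainkar}, comparison with a sparser solution~\cite{jtk,liu}, sets of bounded local concavity~\cite{barber}, and least squares with multiplicative projection errors~\cite{golbabaee}.
The argument of~\cite{zhang} is closest to the first of these.
It bounds the progress of a step by the distance to the optimum, converts that distance into an objective gap, and solves the resulting recursion.
The conversion is derived for iterates near the optimum, but only the starting point is known to be there.
We are not aware of another proof of the theorem.

In this work we replace the rate analysis by an invariance argument.
Our contributions are as follows.
\begin{itemize}
\item We prove~\cite[Theorem~4]{zhang} for the last iterate and over the full range of parameters.
The proof does not confine the iterates to a ball, and it does not count iterations.
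\item The conclusion is stronger: one iteration suffices, $\epsilon$ can be taken to be zero, and the floor is smaller than $c$.
\item We isolate the geometry behind the theorem in one distance bound.
An example shows that the theorem is false for general constraint sets, so every complete proof needs some geometric input.
\end{itemize}
Our one-step estimate is standard.
It is the completion of the square used in~\cite[Appendix~G]{zhang}, written for an arbitrary comparison point as is usual for proximal gradient methods~\cite{beck}.
What we add is the distance bound, the second comparison point, and the invariance argument.
No outside result is needed in the proofs.

\section{Problem statement}

\textbf{Preliminaries.}
Let $\mathcal{X}=\{0,\dots,m-1\}^n$, and let $\mathcal{P}$ be the set of probability distributions on $\mathcal{X}$.
Functions on $\mathcal{X}$ carry the inner product $\langle p,q\rangle=\sum_{\mathbf{x}}p(\mathbf{x})q(\mathbf{x})$ and its norm $\|\cdot\|$.
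We write $[p,q]$ for the segment joining $p$ and $q$.
For a functional $F$, we write $\nabla F[p]$ for the variational derivative $\delta F/\delta p$, which is the ordinary gradient because $\mathcal{X}$ is finite.

\begin{definition}[\textbf{Distribution Sparsity}~\cite{koyejo,zhang}]
For $\mathcal{S}\subseteq\{1,\dots,n\}$, let $\mathcal{P}_{\mathcal{S}}$ consist of the distributions concentrated on $\{\mathbf{x}:\operatorname{supp}(\mathbf{x})\subseteq\mathcal{S}\}$.
The set of $k$-sparse distributions is $\D=\bigcup_{|\mathcal{S}|\le k}\mathcal{P}_{\mathcal{S}}$.
\end{definition}

Let $o$ be the point mass at $\zero\in\mathcal{X}$.
Each $\mathcal{P}_{\mathcal{S}}$ is convex and contains $o$, so $[o,p]\subseteq\D$ for every $p\in\D$.

\medskip\noindent
\textbf{Problem setting.}
The goal is to minimize $F:\mathcal{P}\to\mathbb{R}$ over $\D$, and $\ps$ denotes a minimizer.
We use the two assumptions of~\cite{zhang}, and we need them only on $\D$.

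\begin{assumption}[\textbf{Strong Convexity/Smoothness}]\label{as:sc}
There are constants $0<\alpha\le\beta$ such that, for all $p,y\in\D$,
\[
\tfrac{\alpha}{2}\|y-p\|^2\le F[y]-F[p]-\langle\nabla F[p],y-p\rangle\le\tfrac{\beta}{2}\|y-p\|^2 .
\]
\end{assumption}

\begin{assumption}[\textbf{Lipschitz Condition}]\label{as:lip}
For all $p\in\D$, we have $\|\nabla F[p]\|\le L$.
\end{assumption}

These are the forms in which the proof in~\cite{zhang} uses them.\footnote{The display in Assumption~1 of~\cite{zhang} has the two function values interchanged, which is a misprint.
Assumption~2 there states both a Lipschitz inequality for $F$ and the gradient bound, and the latter must be read as part of the hypothesis.
Indeed, adding $M(\sum_{\mathbf{x}}p(\mathbf{x})-1)$ to $F$ changes no value on $\mathcal{P}$, yet for $\phi>0$ and large $M$ it makes every point of $\D$ an admissible next iterate.}
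If $z$ minimizes $F$ on a segment in $\D$, then $\langle\nabla F[z],y-z\rangle\ge0$ for $y$ on that segment.
Assumption~\ref{as:sc} then gives
\begin{equation}\label{eq:growth}
F[y]-F[z]\ge\tfrac{\alpha}{2}\|y-z\|^2\qquad\text{for all $y$ on the segment.}
\end{equation}

\section{Algorithms}

Algorithm~\ref{alg:iht} alternates a gradient step with an approximate projection.
Our results hold however the approximate projections are chosen.

\begin{definition}[\textbf{Approximate $\ell_2$-norm projection}]\label{def:proj}
Let $\phi\ge0$.
A point $p^+\in\D$ is a $\phi$-approximate projection of $q:\mathcal{X}\to\mathbb{R}$ if $\|p^+-q\|^2\le(1+\phi)\|y-q\|^2$ for all $y\in\D$.
\end{definition}

\begin{algorithm}[ht]
\caption{Distribution IHT with approximate projections~\cite{zhang}}\label{alg:iht}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $F$, $p_0\in\D$, step size $\mu$, number of iterations $T$.
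\FOR{$t=0,\dots,T-1$}
\STATE $p_{t+1}\leftarrow$ a $\phi$-approximate projection of $p_t-\mu\nabla F[p_t]$
\ENDFOR
\RETURN $p_T$
\end{algorithmic}
\end{algorithm}

\subsection{The geometry of $\D$}

A sparse distribution $p$ can always be moved toward $o$ without leaving $\D$.
Our first result says that if $p$ is much farther than $L/\alpha$ from $\ps$, then the best such move is long.
By~\eqref{eq:growth}, a long move lowers the objective substantially.

\begin{theorem}\label{thm:dist}
Let $F$ satisfy Assumptions~\ref{as:sc} and~\ref{as:lip}.
If $p\in\D$ and $z$ minimizes $F$ on $[o,p]$, then
\[
\|p-\ps\|^2\le L^2/\alpha^2+2\|p-z\|^2 .
\]
\end{theorem}

Besides the inclusion $[o,p]\subseteq\D$, the only geometric fact used is that two distributions subtend an angle of at most $60^\circ$ at $o$.
The proof is in Appendix~\ref{app:dist}.

\subsection{Convergence Analysis}

We can now state the main result.
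Its last sentence is~\cite[Theorem~4]{zhang}, with the same $\eta$ and $c$.

\begin{theorem}\label{thm:main}
Let $F$ satisfy Assumptions~\ref{as:sc} and~\ref{as:lip} with $\beta/\alpha\in(2-\frac{1}{1+\phi},2)$.
Run Algorithm~\ref{alg:iht} with $\mu=1/\beta$ and $\|p_0-\ps\|\le L/(2\alpha)$.
Put $\theta=(1+\phi)(2-\beta/\alpha)\in(0,1)$, $\eta=1-\theta$, and
\[
c=\Big(\frac{\phi}{2\beta}+\frac{(1+\phi)(\beta-\alpha)}{2\alpha^2}\Big)\frac{L^2}{\theta},
\qquad
c'=\Big(\frac{\beta}{\alpha}-1+\frac{\phi}{\theta}\Big)\frac{L^2}{2\alpha}.
\]
Then $c'\le c$, and
\[
F[p_T]\le F[\ps]+c'\qquad\text{for every }T\ge1 .
\]
In particular, for $\epsilon>0$ we have $F[p_T]\le F[\ps]+c+\epsilon$ whenever $T\ge\log_\eta\frac{\epsilon}{F[p_0]-F[\ps]-c}$.
\end{theorem}

\emph{Sketch of proof:}
Comparing the first step with $\ps$ gives the bound for $T=1$.
At a later iterate $p$, we compare the step with both $\ps$ and the point $z$ of Theorem~\ref{thm:dist}.
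The first comparison loses a multiple of $\|p-z\|^2$, and the second gains one.
A weighted average cancels these terms and shows that the bound persists.
The complete proof is in Appendix~\ref{app:main}.

The hypothesis on $p_0$ is used only for the first step.
From an arbitrary $p_0\in\D$, inequality~\eqref{eq:rec} below gives
\[
F[p_T]-F[\ps]-c'\le(1-\theta\alpha/\beta)^T\,\big(F[p_0]-F[\ps]-c'\big).
\]

\subsection{When Geometry is Needed}\label{sec:needed}

For the best iterate, Steps~1 and~2 of Appendix~\ref{app:main} already give the bound $c'$, without Theorem~\ref{thm:dist}.
They also give it for the last iterate when $\phi=0$, because~\eqref{eq:step} with $y=p$ then shows that the objective never increases.
When $\phi>0$ the objective can increase, and the iterates can drift away from $\ps$.

The argument in~\cite[Appendix~G]{zhang} does not address this drift.
It derives
\begin{equation}\label{eq:old}
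F[p]-F[\ps]\ge\frac{\alpha}{2}\|p-\ps\|^2-\frac{L^2}{2\alpha}
\end{equation}
under the condition $\|p-\ps\|\le L/(2\alpha)$ and applies it to every iterate, although the condition is assumed only for $p_0$.
Appendix~\ref{app:ex} shows that~\eqref{eq:old} can fail on $\D$.
It also gives a compact constraint set on which the hypotheses of~\cite[Theorem~4]{zhang} hold and the conclusion fails.
The original argument uses no property of the shape of $\D$, so it cannot be completed without a further geometric ingredient such as Theorem~\ref{thm:dist}.

\section{Conclusion and Future Work}

The convergence guarantee for distribution IHT reduces to two facts: the first step enters a sublevel set of the objective, and no later step leaves it.
We have not determined whether $c'$ is the smallest possible floor.
It would also be useful to know whether the same guarantee holds for distributions with at most $k$ atoms, where the feasible faces of the simplex have no common vertex.

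\begin{thebibliography}{10}

\bibitem{koyejo}
O.~Koyejo, R.~Khanna, J.~Ghosh, and R.~Poldrack.
On prior distributions and approximate inference for structured variables.
In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{zhang}
J.~Y. Zhang, R.~Khanna, A.~Kyrillidis, and O.~Koyejo.
Learning sparse distributions using iterative hard thresholding.
In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1910.13389.

\bibitem{bd}
T.~Blumensath and M.~E. Davies.
Iterative hard thresholding for compressed sensing.
\emph{Applied and Computational Harmonic Analysis}, 27(3):265--274, 2009.

\bibitem{blumensath}
T.~Blumensath.
Sampling and reconstructing signals from a union of linear subspaces.
arXiv:0911.3514, 2009.

\bibitem{jainkar}
P.~Jain and P.~Kar.
Non-convex optimization for machine learning, Section~3.3.
arXiv:1712.07897, 2017.

\bibitem{jtk}
P.~Jain, A.~Tewari, and P.~Kar.
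On iterative hard thresholding methods for high-dimensional M-estimation.
arXiv:1410.5137, 2014.

\bibitem{liu}
H.~Liu and R.~F. Barber.
Between hard and soft thresholding: optimal iterative thresholding algorithms.
arXiv:1804.08841, 2018.

\bibitem{barber}
R.~F. Barber and W.~Ha.
Gradient descent with nonconvex constraints: local concavity determines convergence.
arXiv:1703.07755, 2017.

\bibitem{golbabaee}
M.~Golbabaee and M.~E. Davies.
Inexact gradient projection and fast data driven compressed sensing.
arXiv:1706.00092, 2017.

\bibitem{beck}
A.~Beck and M.~Teboulle.
A fast iterative shrinkage-thresholding algorithm for linear inverse problems.
\emph{SIAM Journal on Imaging Sciences}, 2(1):183--202, 2009.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:dist}}\label{app:dist}

Replacing $F$ by $(F-F[\ps])/\alpha$ divides $\alpha,\beta,L,c,c'$ by $\alpha$ and leaves the iterates unchanged.
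In this appendix and the next, we therefore take $\alpha=1$ and $F[\ps]=0$, so that $F\ge0$ on $\D$.

\begin{proof}
If $a,b\in\mathcal{P}$ and $a(\zero)\le b(\zero)$, then nonnegativity of the entries gives
\[
\|b-o\|^2\le2(1-b(\zero))^2\le2(1-a(\zero))(1-b(\zero))\le2\langle a-o,b-o\rangle ,
\]
that is, $\|a-b\|\le\|a-o\|$.
Hence, for all $a,b\in\mathcal{P}$,
\begin{equation}\label{eq:angle}
\|a-b\|\le\max\{\|a-o\|,\|b-o\|\}.
\end{equation}
The points $z$ and $\ps$ minimize $F$ on $[o,p]$ and $[o,\ps]$, respectively.
By~\eqref{eq:growth}, both have squared distance at most $2F[o]$ from $o$.
So $\|z-\ps\|^2\le2F[o]$ by~\eqref{eq:angle}.

Let $w=o-\nabla F[o]$, so that $\|o-w\|\le L$.
Strong convexity at $o$ reads
\begin{equation}\label{eq:ball}
2(F[o]-F[y])+\|y-w\|^2\le\|o-w\|^2\qquad(y\in\D).
\end{equation}
Taking $y=\ps$ yields
\begin{equation}\label{eq:sum}
\|z-\ps\|^2+\|w-\ps\|^2\le L^2 .
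\end{equation}
If $z=o$, then~\eqref{eq:angle} and~\eqref{eq:sum} give $\|p-\ps\|\le\max\{\|p-z\|,L\}$, and we are done.

Otherwise, $p-z$ is a nonnegative multiple of $z-o$.
Taking $y=z$ in~\eqref{eq:ball} and using~\eqref{eq:growth} gives $\|o-z\|^2+\|z-w\|^2\le\|o-w\|^2$, that is, $\langle z-w,z-o\rangle\le0$.
Hence $\langle z-w,p-z\rangle\le0$, and
\begin{align*}
\|p-\ps\|^2&\le\|z-\ps\|^2+2\langle w-\ps,p-z\rangle+\|p-z\|^2\\
&\le\|z-\ps\|^2+\|w-\ps\|^2+2\|p-z\|^2\;\le\;L^2+2\|p-z\|^2 .\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Normalize as in Appendix~\ref{app:dist} and put $s=\beta-1\in(0,1)$.
Then $\theta=(1+\phi)(1-s)$ and $c'=(s+\phi/\theta)L^2/2$.

\emph{Step 1: one iteration.}
Let $p,p^+$ be consecutive iterates, and put $g=\nabla F[p]$, $q=p-g/\beta$ and
\[
Q(y)=\langle g,y-p\rangle+\tfrac{\beta}{2}\|y-p\|^2=\tfrac{\beta}{2}\|y-q\|^2-\tfrac{1}{2\beta}\|g\|^2 .
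\]
For any $y\in\D$, smoothness and Definition~\ref{def:proj} give $F[p^+]-F[p]\le Q(p^+)\le(1+\phi)Q(y)+\frac{\phi}{2\beta}\|g\|^2$.
Bounding $Q(y)$ by strong convexity, we get
\begin{equation}\label{eq:step}
F[p^+]\le F[p]+(1+\phi)E(y)+\frac{\phi L^2}{2\beta},
\qquad\text{where } E(y)=F[y]-F[p]+\frac{s}{2}\|y-p\|^2 .
\end{equation}

\emph{Step 2: the first iterate.}
Take $p=p_0$ and $y=\ps$.
Since $F[p_0]\ge0$, $\frac{s}{4}+\frac1\beta\le\frac{s+1}{\beta}=1$ and $\theta<1$,
\[
F[p_1]\le\Big(\frac{(1+\phi)s}{4}+\frac{\phi}{\beta}\Big)\frac{L^2}{2}\le(s+\phi)\frac{L^2}{2}\le c' .
\]

\emph{Step 3: later iterates.}
Let $z$ minimize $F$ on $[o,p]$.
Theorem~\ref{thm:dist} and~\eqref{eq:growth} give, respectively,
\[
E(\ps)\le\frac{sL^2}{2}-F[p]+s\|p-z\|^2,
\qquad
E(z)\le-\frac{1-s}{2}\|p-z\|^2 .
\]
Average~\eqref{eq:step} at $y=\ps$ and at $y=z$, with weights $(1-s)/\beta$ and $2s/\beta$.
The weights sum to one and the terms in $\|p-z\|^2$ cancel, leaving
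\begin{equation}\label{eq:rec}
F[p^+]\le F[p]+\frac{\theta}{\beta}\Big(\frac{sL^2}{2}-F[p]\Big)+\frac{\phi L^2}{2\beta}
=\Big(1-\frac{\theta}{\beta}\Big)F[p]+\frac{\theta}{\beta}\,c' .
\end{equation}
As $0<\theta/\beta<1$, the bound $F[p]\le c'$ implies $F[p^+]\le c'$.
Thus $F[p_T]\le c'$ for all $T\ge1$.

Finally, $c'\le c$ because
\[
2\theta(c-c')=\big(\phi/\beta+(1+\phi)s-\theta s-\phi\big)L^2
=s\big((1+\phi)s-\phi/\beta\big)L^2\ge s\eta L^2 .
\]
This proves the last sentence of the theorem for $T\ge1$.
Its condition on $T$ admits $T=0$ only if $\epsilon\ge F[p_0]-F[\ps]-c$, which is then the claim itself.
\end{proof}

\section{Discussion on the Role of the Constraint Set}\label{app:ex}

These two examples support Section~\ref{sec:needed}.
They are not used in the proofs.

\medskip\noindent
\textbf{Inequality~\eqref{eq:old} can fail on $\D$.}
Take $n=m=2$ and $k=1$.
Let $F[p]=\frac12\|p-u\|^2$, where $u$ is uniform on $\{00,10,01\}$.
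Then $\alpha=1$, and we may take $L^2=2/3$.
The uniform distribution on $\{00,10\}$ is a minimizer $\ps$, with $F[\ps]=1/12$.
For the point mass $p$ at $01$, the left side of~\eqref{eq:old} is $1/3-1/12=1/4$.
The right side is $3/4-1/3=5/12$, which is larger.

\medskip\noindent
\textbf{The theorem fails for a general constraint set.}
Let $e=(1,0)\in\mathbb{R}^2$, and replace $\D$ by the unit circle together with the point $p_0=1.02\,e$.
Take
\[
F[p]=\tfrac12\|p-0.01\,e\|^2,\qquad\alpha=1,\quad\beta=1.02,\quad\phi=0.01,\quad L=1.01 .
\]
The minimizer is $\ps=e$, the hypotheses of Theorem~\ref{thm:main} hold on this set, and $c<0.016$.
Both $p_0$ and $-e$ have objective gap $0.02$.

The gradient step from $p$ is $q=v/102$ with $v=2p+e$, so we may take $p_1=e$.
Now let $\|p\|=1$.
Then $\|q\|\le3/102$, and the distance from $q$ to the constraint set is $1-\|q\|$.
Since $1=\|v-2p\|^2\ge4(\|v\|-\langle v,p\rangle)$, every unit vector $y$ with $\|y-p\|\le1/20$ satisfies
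\begin{align*}
\|y-q\|^2-(1-\|q\|)^2&=2\big(\|q\|-\langle q,p\rangle\big)+2\langle q,p-y\rangle\\
&\le\frac{0.5+0.3}{102}<0.01\Big(\frac{99}{102}\Big)^2\le\phi\,(1-\|q\|)^2 .
\end{align*}
Every such $y$ is therefore a $\phi$-approximate projection of $q$.
The iterates may thus walk along the circle to $-e$ and remain there.
For $\epsilon=0.001$ and all large $T$, we then have $F[p_T]-F[\ps]=0.02>c+\epsilon$.

\end{document}
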